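# A Tractability Dichotomy for Transferring MAXQ Hierarchies along a Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the causal structure of one trajectory makes new stochastic tasks tractable. A target task keeps the trajectory's ordered causal structure, or part of it, and has arbitrary actions, probabilities, and rewards. We assume a fixed domain size of at least three, a bounded number of variables per step, and a shared variable between consecutive steps. Every class of such trajectories then falls into one of two cases. If the trajectories can be parsed into nested subtasks with boundedly many causal edges crossing each subtask boundary, every target has a polynomial-size parameterized MAXQ hierarchy within an additive $\varepsilon$ of the best of all policies. This hierarchy can be computed or learned in time polynomial in the target's size and $1/\varepsilon$. Otherwise, approximating the optimal value is PSPACE-hard, and near-optimal policies lack polynomial-size circuits unless PSPACE = MA. The proof rests on a structure theorem: the only obstruction to a narrow parse is a pair of large crossing bundles of causal paths.

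## 1. Introduction

Hierarchical reinforcement learning assumes that the useful structure of a large problem takes a particular form. Subtasks are nested, each finishes before its sibling starts, and each depends on few state variables (Dietterich, 2000). Methods that discover hierarchies inherit this assumption. When such a method finds no compact hierarchy, we would like to know whether the problem is hard or whether some other representation would have succeeded.

HI-MAT (Mehta et al., 2008) suggests a way to make this question precise. It annotates one successful trajectory with causal edges, parses it into contiguous subtasks, and transfers the hierarchy to tasks with different dynamics. Its authors show that the result is the most compact among safe hierarchies consistent with the trajectory. That guarantee does not make the tables small, since the root retains every relevant variable. It also does not bound the loss in the target or compare hierarchies with other representations.

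In this paper, we ask which causally annotated trajectories make *all* their targets tractable, by any method. A target is a fully observed factored Markov decision process (MDP) that follows the order and causal edges of the trajectory, or a part of them. Its actions, probabilities, and rewards are arbitrary. The *width* of a trajectory is the least $w$ for which it has a recursive parse with at most $w$ causal edges crossing the boundary of each subtask.

Our main result, Theorem 4, applies when the domain size is a constant $d\ge3$, each step involves boundedly many variables, and consecutive steps share a variable. If a class of trajectories has bounded width, MAXQ hierarchies give near-optimal planning and learning in polynomial time, although the state space can be exponential. If it has unbounded width, approximate planning is PSPACE-hard. Moreover, unless PSPACE = MA, hierarchies are compact in this setting whenever any efficiently executable representation of near-optimal policies is.

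The main technical step is Theorem 3, which shows that a trajectory of width $w$ contains a crossing pattern of order $\Omega(\sqrt w)$. We also show that treewidth cannot replace width, and that our dependence on width is essentially optimal under the exponential time hypothesis.

## 2. Background and Related Work

A MAXQ hierarchy is an acyclic graph of tasks with primitive actions at the leaves (Dietterich, 2000). A task has child tasks, a termination condition, and a state abstraction, and it may take parameters. A *pseudo-reward* tells a task how to value its exit states. Fixed pseudo-rewards can lose optimality, because the right values depend on the caller. HEXQ (Hengst, 2002) and VISA (Jonsson & Barto, 2006) induce hierarchies from the behavior of state variables. HI-MAT adds the trajectory. We take from it the causally annotated trajectory (CAT) and the parse into contiguous segments, but we use a different parsing criterion.

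The tractable side of our dichotomy combines known ideas. Marthi et al. (2006) let a parent pass its child an exit-value function on a small interface, and they ask how such structure relates to the complexity of decision making. Covering the possible exit values by a finite set goes back to Parr (1998) and Hauskrecht et al. (1998), and Hahn et al. (2022) use exit values to summarize a call stack. Our learner is a factored version of R-max (Brafman & Tennenholtz, 2002). General learners for factored MDPs assume a planning oracle (Kearns & Koller, 1999; Osband & Van Roy, 2014), which the hierarchy supplies here. All these works give sufficient conditions. Our principal contribution is the converse.

Converses are known for other problems. Under complexity assumptions, treewidth governs the tractability of constraint satisfaction and of inference (Grohe, 2007; Chandrasekaran et al., 2008). For deterministic planning with unrestricted domains, the domain's causal graph alone gives tractability only when its components have bounded size (Chen & Giménez, 2010). Mauá et al. (2012) give an approximation scheme for influence diagrams of bounded treewidth and domain size. Their treewidth counts information arcs, so each decision observes boundedly many variables, whereas our agent observes everything. Atserias and Oliva (2014) show that quantified Boolean formulas remain PSPACE-complete at bounded pathwidth.

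A parse is essentially a polygon triangulation whose diagonals cross few edges. Firman et al. (2024) construct such triangulations by recursive splitting when each edge has few crossings. That condition is sufficient but not necessary. Hickingbotham et al. (2022) show that a sparse pattern of edge crossings does not by itself bound treewidth. Our characterization therefore uses crossing paths.

## 3. Constructing MAXQ Hierarchies

Each step of a trajectory has a *scope*, the set of variables it may check or change. A step may stand for a run of primitive actions with a common scope, such as one navigation leg. The CAT joins two steps by one edge for each variable that lies in both scopes and in no scope between them. We regard the edge as carrying that variable's value. We omit edges from the start, which carry fixed initial values, and edges to the end, whose values no step reads.

### 3.1. Definitions and Notation

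A *segment* is a set $(p,q]=\{p+1,\dots,q\}$ with $p<q$.

**Definition 1** *A skeleton $\Gamma$ is a directed multigraph on steps $1,\dots,l$ whose edges all point forward. Its degree is the largest number of edges at a step. It is chained if it has an edge $t\to t+1$ for every $t<l$.*

A CAT is chained whenever one variable is relevant to every action. The taxi's location in Taxi and the lowest bit in the Bitflip domain of Mehta et al. are such variables.

For a segment $I$, let $\mathrm{In}(I)$ and $\mathrm{Out}(I)$ be the sets of edges that enter and leave $I$. Let $L_t$ be the set of edges that start at or before $t$ and end after $t$. The edges in $L_p\cap L_q$ *pass over* $(p,q]$. Let $D$ be a domain of size $d\ge2$.

**Definition 2** *A target $M$ on $\Gamma$ gives each step $t$ a nonempty finite action set and rational tables $P_t(y\mid x,a)$ and $r_t(x,a)\in[0,1]$, where $x\in D^{\mathrm{In}(\{t\})}$ and $y\in D^{\mathrm{Out}(\{t\})}$. The state after $t$ steps is an element of $D^{L_t}$. At step $t$, the agent chooses $a$ and receives $r_t(x,a)$. The values $x$ are then replaced by $y\sim P_t(\cdot\mid x,a)$, and all other values persist.*

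Policies may depend on the whole history. We write $V^\pi$ for the expected total reward of $\pi$ and $V^*$ for its maximum. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$. We take $0<\varepsilon\le1/2$, and $|M|\ge l$ denotes the bit length of $M$.

**Definition 3** *A parse is a binary tree of segments with root $(0,l]$ and single steps as leaves, in which the two children of each inner node partition it. Its width is the maximum of $|\mathrm{In}(I)|+|\mathrm{Out}(I)|$ over its nodes. The width $w(\Gamma)$ is the least width of a parse.*

Edges that pass over a segment do not count toward its width. Hence $|L_t|$ can be linear in $l$ while the width is constant.

### 3.2. The Algorithm

#### 3.2.1. Subtask Detection

The least width of a parse of a segment $I$ with at least two steps is
$$w(I)=\max\Big\{|\mathrm{In}(I)|+|\mathrm{Out}(I)|,\ \min_{J,K}\max\{w(J),w(K)\}\Big\},$$
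where $J,K$ range over the splits of $I$ into two segments. Dynamic programming thus finds an optimal parse in polynomial time. The parse depends only on the skeleton, so it transfers to every target. Each node $I=(p,q]$ becomes a task that terminates after step $q$.

#### 3.2.2. Pseudo-Rewards and Value Tables

Let $\eta=1/\lceil l/\varepsilon\rceil$. Let $G_t$ be the set of multiples of $\eta$ in $[0,l-t]$, and let $\lfloor\cdot\rfloor_\eta$ round down to a multiple of $\eta$. The task $I=(p,q]$ takes a pseudo-reward $g:D^{\mathrm{Out}(I)}\to G_q$ as a parameter. It stores a table $V_I(g,x)\in G_p$, where $x\in D^{\mathrm{In}(I)}$. For a leaf,
$$V_{\{t\}}(g,x)=\Big\lfloor\max_a\Big(r_t(x,a)+\sum_yP_t(y\mid x,a)\,g(y)\Big)\Big\rfloor_\eta.\tag{1}$$

Suppose $I$ has first child $J$ and second child $K$. Split its inputs as $x=(x_J,x_K)$ according to where the edges end, and its outputs as $(y_J,y_K)$ according to where they start. Let $v$ denote the values on edges from $J$ to $K$. Define
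$$h(v,y_J)=V_K\big(g(y_J,\cdot),(x_K,v)\big),\qquad V_I(g,x)=V_J(h,x_J).\tag{2}$$
The function $h$ takes values in the grid required for a parameter of $J$, so the tables can be filled from the leaves upward. The policy calls Algorithm 1 on the root with $g=0$.

**Algorithm 1** Execute$(I,g)$

1. If $I=\{t\}$, read $x$, take an action that attains the maximum in (1), and return.
2. Read $x_K$ and form $h$ by (2).
3. Call Execute$(J,h)$.
4. Read $y_J$ and call Execute$(K,g(y_J,\cdot))$.

## 4. Theoretical Analysis

### 4.1. Sufficiency of Bounded Width

**Theorem 1** *Let $M$ be a target on a skeleton of width $w$. The hierarchy of Section 3.2 has $(l/\varepsilon)^{O(d^w)}$ table entries and can be computed in time $|M|^{O(1)}(l/\varepsilon)^{O(d^w)}$. Its policy is $\varepsilon$-optimal, and its root value is within $\varepsilon$ of $V^*$. Its abstractions are safe: the joint distribution of rewards and outputs in a call to $I$ depends only on $g$ and the at most $w$ input values.*

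**Proof:** There are $2l-1$ tasks, each with at most $d^w(l/\eta+1)^{d^w}$ entries, and each entry takes polynomial time. A call to $I$ uses only $g$, the inputs of $I$, and values produced inside $I$. This gives safety.

For optimality, consider rounded value iteration on the full state space. Let $W_l=0$ and
$$W_{t-1}(x,z)=\Big\lfloor\max_a\Big(r_t(x,a)+\sum_yP_t(y\mid x,a)\,W_t(y,z)\Big)\Big\rfloor_\eta,$$
where $z$ denotes the values passing over step $t$. We claim that for every node $I=(p,q]$ and all values $z$ passing over $I$,
$$W_p(x,z)=V_I\big(W_q(\cdot,z),x\big).$$

For a leaf this is (1). Otherwise let $J=(p,m]$, $K=(m,q]$, and $g=W_q(\cdot,z)$. The values passing over $K$ are $(y_J,z)$, and $g(y_J,\cdot)$ is $W_q$ with these values fixed. The values passing over $J$ are $(x_K,z)$. By induction for $K$, the function $h$ is $W_m$ with these values fixed. Induction for $J$ now proves the claim.

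The same two identities show, from the root downward, that every call to a task $(p,q]$ receives the parameter $W_q(\cdot,z)$ for the current $z$. The policy is therefore greedy with respect to $W$. By backward induction, its expected remaining reward after step $t$ is at least $W_t$, and $W_t$ is at least the optimal remaining reward minus $(l-t)\eta$. Hence $V^*\ge V^\pi\ge W_0\ge V^*-\varepsilon$. □

A *learner* knows the skeleton, the domain, and the action sets, but not the tables. It runs episodes and outputs a policy as a circuit that maps the history and random bits to an action.

**Theorem 2** *For fixed $d$ and $w$, a learner can find an $\varepsilon$-optimal hierarchy for any target on a skeleton of width at most $w$, with probability at least $1-\delta$, in time polynomial in $|M|$, $1/\varepsilon$, and $\log(1/\delta)$.*

**Proof:** Let $Z\le|M|$ be the number of triples $(t,x,a)$. Call a triple *known* after $n_0$ visits, and estimate its distribution from those visits. By Hoeffding's inequality, a polynomial $n_0$ ensures that, with probability at least $1-\delta/2$, all estimates have total variation error at most $\varepsilon/(8l^3)$.

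In each round, build a model $\widehat M$ that uses the estimates and observed rewards on known triples. Unknown triples get reward $l$ and a fixed output. Apply Theorem 1, after rescaling rewards, to find an $\varepsilon/4$-optimal policy $\pi$ for $\widehat M$. Run it for $\lceil(2l^2/\varepsilon)\ln(2(Zn_0+1)/\delta)\rceil$ episodes, and output it if no unknown triple occurs. There are at most $Zn_0+1$ rounds.

Suppose the estimates are accurate. Let $M'$ be $\widehat M$ with the true distributions on known triples. Returns in both models are at most $l^2$, so coupling shows that each policy's values in them differ by at most $\varepsilon/8$. Let $\theta(\sigma)$ be the probability that a policy $\sigma$ meets an unknown triple in $M$. Coupling until the first such triple gives
$$V_M^\sigma\le V_{M'}^\sigma\le V_M^\sigma+l^2\theta(\sigma).$$
Applying these bounds to $\pi$ and to an optimal policy yields $V_M^\pi\ge V^*-\varepsilon/2-l^2\theta(\pi)$.

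If $\pi$ is not $\varepsilon$-optimal, then $\theta(\pi)>\varepsilon/(2l^2)$, and the round outputs $\pi$ with probability at most $\delta/(2(Zn_0+1))$. A union bound finishes the proof. □

### 4.2. Structure of Wide Trajectories

A target may use only part of a trajectory, leaving some steps idle and using others only to copy values. The next definition, an ordered form of graph immersion, describes the part that is used.

**Definition 4** *A skeleton $\Gamma'$ is a restriction of $\Gamma$ if there are a strictly increasing map $\varphi$ from the steps of $\Gamma'$ to those of $\Gamma$ and pairwise edge-disjoint directed paths in $\Gamma$, one from $\varphi(i)$ to $\varphi(j)$ for each edge $i\to j$ of $\Gamma'$.*

Concatenating paths shows that this relation is transitive.

**Lemma 1** *Restriction does not increase width. For fixed $d$ and bounded degree, given $\varphi$ and the paths, a target on $\Gamma'$ can be converted in polynomial time into a target on $\Gamma$ with the same optimal value.*

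**Proof:** Take the preimages under $\varphi$ of the nodes of a parse of $\Gamma$. Discarding empty and repeated sets leaves a parse of $\Gamma'$. If an edge has exactly one end in $\varphi^{-1}(I)$, its path contains an edge with exactly one end in $I$. The paths are edge-disjoint, so the width does not increase.

To convert a target, let step $\varphi(t)$ use the tables of step $t$ on the corresponding paths. Let every step copy the value along each path that passes through it, and write a constant on unused edges. Steps outside the image of $\varphi$ have one action and no reward. Histories in the two targets correspond, with equal probabilities and rewards. □

**Definition 5** *A $k$-crossing is a skeleton with four consecutive blocks $B_1,B_2,B_3,B_4$ of $k$ steps each. Its edges are a perfect matching from $B_1$ to $B_3$, a perfect matching from $B_2$ to $B_4$, and a path through the steps of $B_3\cup B_4$ in order.*

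**Theorem 3** *Let $\Gamma$ be a chained skeleton of degree at most $\Delta$, and let $k\ge1$.*

*(a) If some $k$-crossing is a restriction of $\Gamma$, then $w(\Gamma)>k/2$.*

*(b) If $w(\Gamma)>6\Delta^2k^2$, then some $k$-crossing is a restriction of $\Gamma$, and it can be found in polynomial time.*

We first prove two lemmas. Write $e(A,B)$ for the number of edges from $A$ to $B$. An *$m$-obstacle* is a triple of integers $0<s<t<u<l$ such that

- there are $m$ edge-disjoint directed paths from $(0,s]$ to $(t,u]$, and
- $e((s,t],(u,l])\ge m$.

When the paths do not exist, Menger's theorem gives a small cut. That cut may interleave its two sides in time, which a MAXQ subtask cannot do. The first lemma replaces it by a cut at a single moment.

**Lemma 2** *Let $\Gamma$ be chained and have no $m$-obstacle. If $0<s<t<u<l$ and $e((s,t],(u,l])\ge m$, then $|\mathrm{In}((y,u])|<m^2$ for some $y$ with $s\le y\le t$.*

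**Proof:** There are fewer than $m$ edge-disjoint paths from $(0,s]$ to $(t,u]$. Menger's theorem, applied to the subgraph on $(0,u]$, gives a set $U$ with $(0,s]\subseteq U\subseteq(0,t]$ and $e(U,\bar U)\le m-1$, where $\bar U=(0,u]\setminus U$.

Let $U_1,\dots,U_R$ be the maximal segments of $U$ in order, and let $y_i$ be the last step of $U_i$. Then $s\le y_i\le t$. Each edge $y_i\to y_i+1$ runs from $U$ to $\bar U$, so $R\le m-1$.

Suppose that $|\mathrm{In}((y_i,u])|\ge m^2$ for every $i$. Let $c_i$ count the edges of $\mathrm{In}((y_i,u])$ that start in $\bar U$. Since $c_1=0$, there is a largest index $i$ with
$$c_i\le(i-1)(m-1).$$
Among the edges of $\mathrm{In}((y_i,u])$, exactly $c_i$ start in $\bar U$, and at most $m-1$ run from $U$ to $\bar U$. The rest end in segments $U_j$ with $j>i$, and their number is at least
$$m^2-i(m-1)>(R-i)(m-1).$$
Hence $i<R$, and some $U_j=(z,y_j]$ with $j>i$ receives at least $m$ edges from $(0,y_i]$. These edges are edge-disjoint paths. Since $(y_i,z,y_j)$ is not an $m$-obstacle,
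$$e((y_i,z],(y_j,l])\le m-1.$$

An edge counted by $c_j$ either starts at or before $y_i$, and is then counted by $c_i$, or starts in $(y_i,z]$. Therefore $c_j\le c_i+m-1\le(j-1)(m-1)$. This contradicts the choice of $i$. □

**Lemma 3** *A chained skeleton of degree at most $\Delta$ with no $m$-obstacle, where $m\ge1$, has width at most $2m^2+m+3\Delta$.*

**Proof:** Let $B=m^2+m+3\Delta$. Call a segment *good* if fewer than $m^2$ edges enter it and at most $B$ leave it. The root is good, and a single step has at most $\Delta$ boundary edges. It suffices to split every good segment $I=(p,q]$ with at least two steps into two parts, each of which is good or a single step.

If $|\mathrm{Out}(I)|\le B-\Delta$, split off the last step. The remaining segment gains no entering edges and at most $\Delta$ leaving edges, so it is good.

Otherwise $|\mathrm{Out}(I)|>m^2+m+2\Delta$, and in particular $q<l$. Let $t<q$ be largest such that at least $m^2$ edges of $\mathrm{Out}(I)$ start in $(t,q]$. By maximality, fewer than $m^2+\Delta$ start there. At most $\Delta$ start at step $p+1$. Thus $t>p+1$, and at least $m$ edges of $\mathrm{Out}(I)$ start in $(p+1,t]$.

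Lemma 2, with $s=p+1$ and $u=q$, gives $y$ with $p<y\le t$ and $|\mathrm{In}((y,q])|<m^2$. Split $I$ at $y$. The part $(y,q]$ is good, since its leaving edges belong to $\mathrm{Out}(I)$. Compared with $I$, the part $(p,y]$ gains no entering edges. It loses at least $m^2$ leaving edges and gains fewer than $m^2$, so it is also good. □

**Proof of Theorem 3:** (a) In any parse of a $k$-crossing, descend to the longer child until the length is at most $k$. The resulting segment has more than $k/2$ steps. Each has a matching edge whose other end is more than $k$ steps away, and hence outside the segment. Now apply Lemma 1.

(b) Let $m=\Delta k$. Since $2m^2+m+3\Delta\le6\Delta^2k^2$, Lemma 3 shows that there is an $m$-obstacle $(s,t,u)$. We can find one by a maximum-flow computation for each triple. Truncate each of its $m$ paths at the first step after $t$.

The endpoint pairs of these paths form a bipartite multigraph with $\Delta k$ edges and degree at most $\Delta$. By König's edge-coloring theorem, $k$ of the paths have distinct endpoints. In the same way, choose $k$ edges from $(s,t]$ to $(u,l]$ with distinct endpoints. The chosen endpoints form four blocks, lying in $(0,s]$, $(s,t]$, $(t,u]$, and $(u,l]$. Join consecutive chosen steps after $t$ along the chain.

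The chain edges used start after $t$, and all other chosen edges start at or before $t$. The edges of the $k$ paths end at or before $u$, and the $k$ single edges end after $u$. All the paths are therefore edge-disjoint. □

### 4.3. Necessity of Bounded Width

A *stochastic formula* $\Phi$ is a 3-CNF formula whose variables $\xi_1,\dots,\xi_n$ are set in order (Papadimitriou, 1985). Each is marked either as chosen by a player who sees the earlier values, or as a fair coin. Let $\mathrm{sat}(\Phi)$ be the largest expected fraction of satisfied clauses.

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992). Treat the prover's bits as chosen and the verifier's bits as coins, and encode the final test in 3-CNF with auxiliary variables chosen last. Repeat clauses until their number $N\ge2$ is a power of two. This shows that it is PSPACE-hard to distinguish
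$$\mathrm{sat}(\Phi)=1\qquad\text{from}\qquad\mathrm{sat}(\Phi)\le1-\frac1{2N}.\tag{3}$$
Condon et al. (1997) prove a stronger gap, which we do not need.

A crossing lets us fix an assignment and then draw a random clause. However, the steps that read the assignment have no causal access to the clause. The agent does see the clause, and we make it report the clause truthfully through a quadratic scoring rule (Brier, 1950), as in rational proofs (Azar & Micali, 2012).

**Lemma 4** *Let $d\ge3$. Given a $k$-crossing and a stochastic formula $\Phi$ with $n\le k$ variables and $N=2^\rho$ clauses, where $1\le\rho\le k$, we can compute in polynomial time a number $\kappa$ and a target on the crossing, with dyadic probabilities, such that*
$$V^*=\kappa+\frac{\mathrm{sat}(\Phi)}{2N^2}.$$

**Proof:** Number the clauses $0,\dots,N-1$, and let $\beta=1/(2N^2)$. Unspecified outputs are constant and unspecified rewards are zero.

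- The first $n$ steps of $B_1$ write $\xi_1,\dots,\xi_n$ on their matching edges, by choice or by coin as $\Phi$ prescribes.
- The first $\rho$ steps of $B_2$ write fair bits $b_1,\dots,b_\rho$. These encode a uniformly random index $j=\sum_i2^{i-1}b_i$.
- The path through $B_3\cup B_4$ carries a flag with values *open*, *won*, and *lost*. The first step of $B_3$ acts as if it had read *open*. Every step passes the flag on unchanged, except as follows.
- At a step of $B_3$ with an open flag, the agent may wait or name a clause $c$. Naming $c$ pays $\beta(\chi-c^2)$. Here $\chi=1$ if the step reads a variable whose value satisfies clause $c$, and $\chi=0$ otherwise. The flag then becomes *won* with probability $c/N$ and *lost* otherwise.
- If the flag is *won*, the step of $B_4$ that reads $b_i$ pays $2^{i-1}b_i/N$.

At the start of $B_3$ the agent knows $\xi$ and $j$, and it can name at most one clause. A won flag earns $j/N$ in total. Naming $c$ therefore has expected value
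$$\beta(\chi-c^2)+\frac{cj}{N^2}=\beta\big(j^2-(c-j)^2+\chi\big).$$
This is at most $\beta j^2$ if $c\ne j$, and naming nothing earns $0$. The optimal value from this point is thus $\beta(j^2+1)$ if $\xi$ satisfies clause $j$, and $\beta j^2$ otherwise.

The index $j$ is drawn independently after $\xi$ is fixed, so the optimal value of the whole task is $\beta\,\mathbb E[j^2]+\beta\,\mathrm{sat}(\Phi)$. All rewards lie in $[-1/2,1/2]$. Adding $1/2$ at every step gives a target with $\kappa=2k+\beta\,\mathbb E[j^2]$. □

For a set $\mathcal C$ of skeletons, let $\mathcal T(\mathcal C)$ be the set of targets on restrictions of members of $\mathcal C$. The *approximation problem* is to compute $V^*$ within $\varepsilon$, given a target and $1/\varepsilon$ in unary.

**Theorem 4 (Dichotomy)** *Fix $d\ge3$ and $\Delta$, and let $\mathcal C$ be any set of chained skeletons of degree at most $\Delta$.*

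*(a) If $\mathcal C$ has bounded width, the approximation problem on $\mathcal T(\mathcal C)$ takes polynomial time. Every target in $\mathcal T(\mathcal C)$ has an $\varepsilon$-optimal parameterized MAXQ hierarchy of size polynomial in $l$ and $1/\varepsilon$, which can be computed or learned in polynomial time.*

*(b) If $\mathcal C$ has unbounded width, the approximation problem on $\mathcal T(\mathcal C)$ is PSPACE-hard. There is no polynomial-time learner for $\mathcal T(\mathcal C)$ unless PSPACE = BPP. Unless PSPACE = MA, no polynomial in $|M|$ and $1/\varepsilon$ bounds the circuit size needed for $\varepsilon$-optimal policies on $\mathcal T(\mathcal C)$.*

**Proof:** Part (a) follows from Lemma 1 and Theorems 1 and 2.

For (b), Theorem 3 shows that for every $k$, some $k^2$-crossing is a restriction of a member of $\mathcal C$. By the Erdős–Szekeres theorem, each of its matchings has $k$ edges on which it either preserves or reverses order. Keeping these edges gives a $k$-crossing of one of four types, and the type determines the skeleton. Some type occurs for infinitely many $k$, and by further restriction it occurs for every $k$.

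Fix this type. Given $\Phi$, build its crossing for $k=\max\{n,\rho\}$ and apply Lemma 4. The resulting target lies in $\mathcal T(\mathcal C)$, and constructing it requires no access to $\mathcal C$. Let $\varepsilon=1/(16N^3)$ and $v_0=\kappa+1/(2N^2)$. The two cases of (3) give $V^*=v_0$ and $V^*\le v_0-4\varepsilon$. This proves PSPACE-hardness.

Returns lie in $[0,4k]$, so polynomially many simulated episodes estimate the value of a given circuit within $\varepsilon$ with high probability. Accept if the estimate is at least $v_0-2\varepsilon$. With high probability, this test accepts an $\varepsilon$-optimal circuit in the first case and rejects any given circuit in the second. If polynomial-size circuits exist, a prover can supply one, giving PSPACE ⊆ MA. If a polynomial-time learner exists, we can run it on the simulated target, giving PSPACE ⊆ BPP. □

**Corollary 1** *Assume the hypotheses of Theorem 4 and PSPACE ≠ MA. If the targets in $\mathcal T(\mathcal C)$ have $\varepsilon$-optimal circuits of polynomial size, then they have $\varepsilon$-optimal parameterized MAXQ hierarchies of polynomial size that can be learned in polynomial time.*

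**Proof:** Case (b) of Theorem 4 is excluded, so case (a) holds. □

Restrictions appear in Theorem 4 because a small crossing padded with exponentially many idle steps is easy relative to its length. They are unnecessary when the width grows polynomially.

**Corollary 2** *Fix $d\ge3$. Let $\Gamma_1,\Gamma_2,\dots$ be chained skeletons of bounded degree such that $w(\Gamma_n)\ge n$ and $\Gamma_n$ is computable in time polynomial in $n$. Then the approximation problem is PSPACE-hard for targets on these skeletons themselves.*

**Proof:** Given $\Phi$, choose $k$ as above. Find a $k$-crossing in $\Gamma_{6\Delta^2k^2+1}$ by Theorem 3. Then apply Lemma 4 and convert the target by Lemma 1. □

## 5. Examples and Limits

### 5.1. Order of the Trajectory

Consider a taxi that collects $n$ passengers and then delivers them. Each step involves the taxi's state and one passenger's state. The skeleton is a chain of $2n$ steps with one extra edge per passenger, and the middle layer of a target has $d^{n+1}$ states.

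If the trajectory delivers the passengers in reverse order, the extra edges are $i\to2n+1-i$. Alternately splitting off the first and last steps gives a parse of width at most 3. All targets can therefore be solved approximately and learned in polynomial time.

If it delivers them in the order of collection, the extra edges are $i\to n+i$. For even $n$ this skeleton contains an $(n/2)$-crossing, so its width exceeds $n/4$. By Corollary 2, its targets are PSPACE-hard to approximate for $d\ge3$. The two trajectories use the same action scopes, so an analysis of the scopes alone cannot distinguish them.

Treewidth cannot distinguish them either. Each skeleton is a ladder with one additional edge, and has treewidth at most 3. In fact, deterministic targets are easy on both. A deterministic plan assigns values to edges subject to one local constraint and reward per step, and variable elimination finds the best assignment. In this example, it is uncertainty that makes the contiguity of subtasks essential.

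### 5.2. Limits of the Tractable Case

Theorem 1 is approximate, has an exponent that is exponential in the width, and needs bounded domains to give polynomial time. None of these features can be removed under standard assumptions.

**Proposition 1** *The following hold for chained skeletons of degree at most 6.*

*(a) For $d=3$, computing $V^*$ exactly is #P-hard at width at most 3.*

*(b) For $d=3$, the approximation problem has no algorithm with running time $(|M|/\varepsilon)^{2^{o(w)}}$, assuming the exponential time hypothesis that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$ (Impagliazzo & Paturi, 2001).*

*(c) If $d$ is part of the input, the approximation problem is NP-hard at width at most 3.*

**Proof:** (a) Take positive integers $c_1,\dots,c_n$, let $S=1+\sum_ic_i$, and let $0\le\tau\le S$ be an integer. Use the reverse-order skeleton with $n+1$ passengers. The first $n$ steps write fair bits $\xi_i$. At step $n+1$, the agent either takes reward $\tau/S$ or sets a flag on the chain. If the flag is set, the step that reads $\xi_i$ pays $c_i\xi_i/S$. Then
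$$S\,V^*=\mathbb E\max\Big\{\tau,\sum_ic_i\xi_i\Big\}.$$
The difference between this quantity at $\tau+1$ and at $\tau$ is $\Pr(\sum_ic_i\xi_i\le\tau)$. Computing it counts knapsack solutions, which is #P-hard.

(b) Take a 3-CNF formula with $n$ variables and $N=2^\rho\le n^{O(1)}$ clauses. Besides $\xi_1,\dots,\xi_n$, use $\rho$ address bits, a register, a flag, and an agent variable shared by all steps.

The first $n$ steps choose the $\xi_i$, and the next $\rho$ draw a random address. Then, for $i=n,\dots,1$, one step copies $\xi_i$ into the register, and each clause $c$ containing this variable is processed as follows. First, $\rho$ steps compare the address with $c$ bit by bit, keeping the result in the agent variable. Then one step sets the flag if the address matches and the register satisfies $c$. The final step pays 1 if the flag is set.

Each step uses at most three variables, so the degree is at most 6. The value $V^*$ is the largest fraction of simultaneously satisfiable clauses, so accuracy $\varepsilon=1/(3N)$ decides satisfiability.

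The edges carrying the $\xi_i$ are nested. Build a parse by splitting off the first step when none of these edges crosses the current boundary, and the last step otherwise. At most one of them crosses any boundary in this parse. Each of the other $\rho+3$ variables contributes at most two boundary edges. Thus $w\le2\rho+7=O(\log n)$, and the supposed algorithm would decide 3-SAT in time $2^{n^{o(1)}}$.

(c) Merge those $\rho+3$ variables into one variable with $O(N)$ values. The same parse then has width at most 3, and the tables still have polynomial size. □

## 6. Conclusion

We have characterized the tractable classes of chained causal trajectories with bounded degree and a fixed domain size of at least three. Bounded width yields compact, near-optimal, learnable MAXQ hierarchies for all targets. Unbounded width yields large crossings, and these make approximate planning PSPACE-hard. A discovery algorithm can therefore return, in polynomial time, either a narrow parse or a crossing that witnesses why none exists.

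The characterization is a worst-case statement over targets that preserve the order of the trajectory. It does not cover agents that reorder or repeat subtasks, as HI-MAT's hierarchies may. We have also not proved the hardness side for purely binary domains or for trajectories whose consecutive steps share no variable. The most useful extension would treat several trajectories that branch from a common prefix.
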